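# How Dense Can a Confounded Causal Graph Be? Sharp Limits for Linear Gaussian Models with Equal Noise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for causal discovery under hidden confounding usually require a sparse graph. We determine how much sparsity is needed in linear Gaussian models with $m$ observed variables, equal noise variances, and a known number $l\le m-2$ of confounders that act on all variables. We call a graph identifiable if, for almost all parameters, no other such model with at most as many edges yields the same distribution. For a known noise level, we characterize identifiability by a rank condition. When the condition fails, almost every parameter is unidentifiable even given the graph. For an unknown noise level, every graph with at most $m-l-1$ edges is identifiable, the densest identifiable graphs have $\binom{m-l+1}{2}-2$ edges, and both numbers are exact. With one confounder, a graph is identifiable if and only if it misses at least two edges and has no complete directed cut. For fixed $l$, an Erdős–Rényi DAG is identifiable with probability tending to one if and only if $m(1-p)\to\infty$.

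## 1. Introduction

A correlation can be due to a direct effect or to a hidden common cause. The usual way to tell the two apart is to assume that hidden causes affect many variables while direct effects are few.

Kaltenpoth & Vreeken (2023) make this idea quantitative. In the linear case of their model, all noise terms are Gaussian with the same variance. For one confounder acting on $m$ variables, their Theorem 1 asserts identifiability when at most $m-4$ edges connect these variables. Their Theorem 3 asserts that large random graphs are identifiable for every fixed edge probability $p<1$. This leaves open how far either bound can be pushed, and what goes wrong beyond it.

We answer both questions for linear models with equal noise variances and a known number $l$ of confounders, each acting on every variable. For $l=1$ this is their linear setting. Identifiability is meant for almost all parameters, among models with no more edges than the true one. The causal order and the noise level are unknown.

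| | Kaltenpoth & Vreeken, $l=1$ | Exact, $l=1$ | Exact, general $l$ |
|---|---|---|---|
| Edges that every graph can afford | $m-4$ | $m-2$ | $m-l-1$ |
| Edges in a densest identifiable graph | not given | $\binom m2-2$ | $\binom{m-l+1}2-2$ |
| Random graphs ($l$ fixed) | fixed $p<1$ | $m(1-p)\to\infty$ | $m(1-p)\to\infty$ |

Where edges are missing thus matters more than how many there are. With one confounder, a star with $m-1$ edges is not identifiable. Yet two well-placed missing edges in an otherwise complete graph determine the causal order, every direct effect, and the noise level.

These results rest on a connection to the global rigidity of frameworks. We define stress matrices for causal graphs and show that, at a known noise level, they decide identifiability for every graph. We sketch the arguments in the main text and give complete proofs in Appendix B.

## 2. Preliminaries

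### 2.1. Notation

Let $G=([m],E)$ be a directed acyclic graph (DAG), numbered so that $i\to j$ implies $i<j$. Two distinct nodes are *non-neighbors*, and form a *missing pair*, if no edge joins them. We write $\mathrm{Pa}(j)$ for the parents of $j$, $\mathbb R^E$ for the $m\times m$ matrices supported on $E$, and $\|A\|_0$ for the number of nonzero entries of $A$. A property holds *generically* if it holds outside a proper algebraic subset. Throughout, $1\le l\le m-2$.

**Problem Statement (Informal).** *Determine which causal graphs can be recovered when all observed variables are confounded.*

### 2.2. The Causal Model

We consider the structural causal model
$$X=A^\top X+B^\top Z+\epsilon,\qquad Z\sim N(0,I_l),\quad \epsilon\sim N(0,tI_m),$$
where $Z$ and $\epsilon$ are independent. The parameter $\theta=(A,B,t)$ ranges over $\mathbb R^E\times\mathbb R^{l\times m}\times(0,\infty)$, and $B$ has columns $b_1,\dots,b_m$. With $R=I-A$ and $C=R^{-1}$, the covariance of $X$ is
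$$\Sigma(\theta)=C^\top(tI+B^\top B)C .$$
Kaltenpoth & Vreeken also allow unknown elementwise nonlinearities. Appendix A shows that these prevent the orientation of even a single edge, so we study the linear case.

Rotating $Z$ changes nothing, so we can only hope to recover $B^\top B$. We must also prefer sparser explanations, because a complete DAG with a small enough $t$ fits any covariance matrix.

**Definition.** A *twin* of $\theta$ is a triple $\theta'=(A',B',t')$, with $A'$ acyclic in any order, $B'\in\mathbb R^{l\times m}$ and $t'>0$, such that
$$\Sigma(\theta')=\Sigma(\theta),\qquad \|A'\|_0\le\|A\|_0,\qquad (A',B'^\top B',t')\ne(A,B^\top B,t).$$
The graph $G$ is *identifiable* if almost every $\theta$ has no twin. It is *identifiable at known noise level* if almost every $\theta$ has no twin with $t'=t$.

The phrase "almost every" replaces Assumption 3 of Kaltenpoth & Vreeken, whose role is to exclude adversarial weights.

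**Problem Statement (Formal).** *Given $m$ and $l$, characterize the identifiable DAGs and determine how many edges they can have.*

## 3. Theory

We begin with an example of what can go wrong. We then give the general criterion and derive the limits on density.

### 3.1. An Obstruction

Let $l=t=1$ and $X_1=Z+\epsilon_1$. For $j\ge2$, compare the mechanisms
$$X_j=-\tfrac12X_1+Z+\epsilon_j\qquad\text{and}\qquad X_j=+\tfrac12X_1-Z+\epsilon_j .$$
Exchanging $Z$ and $\epsilon_1$ turns one model into the other. The two models have the same graph and distribution, but opposite causal effects.

This does not depend on the weights. A *complete cut* is a nonempty proper subset $U\subset[m]$ with $i\to j$ for all $i\in U$ and $j\notin U$. It necessarily has the form $U=[k]$.

**Proposition 1 (Complete Cuts).** *If $G$ has a complete cut, then almost every $\theta$ has a twin with $A'\in\mathbb R^E$ and $t'=t$.*

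*Proof Sketch.* Reflect $Z$ about $\mathbb E[Z\mid X_U]$. The edges across the cut absorb the change. □

### 3.2. Identifiability

To capture all obstructions, we use the following notion. A *stress* of $(A,B)$ is a symmetric $m\times m$ matrix $P$ with
$$PB^\top=0\qquad\text{and}\qquad (PC)_{ji}=0\ \text{ for every edge } i\to j. \tag{1}$$
The stresses form a linear space, to which we attach two numbers:

- $\kappa$, the dimension of the common kernel of all stresses;
- $\delta$, the dimension of the space of their diagonals.

Both are generically constant in $(A,B)$, and we write $\kappa(G)$ and $\delta(G)$ for the generic values. The rows of $B$ lie in the common kernel, so $\kappa(G)\ge l$.

**Theorem 2 (Identifiability).** *In the model of Section 2.2, the following hold for every DAG $G$.*

*(a) If $\kappa(G)=l$, then $G$ is identifiable at known noise level.*

*(b) If $\kappa(G)>l$, then almost every $\theta$ has a twin with $A'\in\mathbb R^E$ and $t'=t$.*

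*(c) If $\kappa(G)=l$ and $\delta(G)\ge2$, then $G$ is identifiable.*

*Proof Sketch.* Stresses correspond to normal vectors of the model. If $\kappa=l$, the normal space reveals the range of the confounded part of $\Sigma$, and its derivative reveals that part itself. If $\kappa>l$, a family of parameters sharing a normal vector maps to an affine space with degree zero modulo two, so preimages come in pairs. An unknown $t$ restricts us to stresses of trace zero, and $\delta\ge2$ supplies enough of them. □

At known noise level there is thus no middle ground. Either the graph and its parameters are almost always determined, or the parameters are almost never determined, even given the graph.

The criterion can be tested in randomized polynomial time. By Cramer's rule, the generic values are attained outside the zero set of a polynomial of degree $m^{O(1)}$. It therefore suffices to solve (1) at a random integer point from a large enough range.

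### 3.3. How Dense Can the Graph Be?

With one confounder, complete cuts are the only obstruction at known noise level.

**Theorem 3 (One Confounder).** *Let $l=1$. Then $G$ is identifiable at known noise level if and only if it has no complete cut. It is identifiable if and only if it has no complete cut and at least two missing pairs.*

*Proof Sketch.* Each missing pair gives an explicit stress. An additional vector in their common kernel forces a complete cut. Different pairs give independent diagonals. □

For example, the complete DAG becomes identifiable once we delete $1\to m$ and any other edge.

**Theorem 4 (Edge Budgets).** *Let $1\le l\le m-2$.*

*(a) Every DAG with at most $m-l-1$ edges is identifiable. Some DAG with $m-l$ edges is not identifiable, even at known noise level.*

*(b) The largest number of edges in an identifiable DAG is $\binom{m-l+1}{2}-2$.*

*Proof Sketch.* For (a), we add nodes one at a time, each with $l$ earlier non-neighbors. For (b), isolated nodes reduce the construction to $l=1$. With one more edge, two different graphs fill the same open set of covariance matrices. □

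Next, let $\mathrm{ER}(m,p)$ contain each edge $i\to j$ with $i<j$ independently with probability $p=p(m)$.

**Theorem 5 (Random Graphs).** *Fix $l$ and let $G\sim\mathrm{ER}(m,p)$. Then $\Pr(G\text{ identifiable})\to1$ if and only if $m(1-p)\to\infty$. If $l=1$ and $m(1-p)\to c<\infty$, then*
$$\Pr(G\text{ identifiable})\to(1-e^{-c})^2 .$$

*Proof Sketch.* Complete cuts at the two ends of the order give necessity and the limit. For sufficiency, we first control a large core of nodes. Nodes with too few non-neighbors in the core then borrow missing pairs from their parents. □

If $m(1-p)$ grows more slowly than $\log m$, then with high probability some nodes are adjacent to every other node. Their direct effects and confounder loadings are nevertheless determined.

## 4. Related Work

Without confounders, equal noise variances identify every DAG (Peters & Bühlmann, 2014). We use this result once the confounding has been removed. With pervasive confounders, a common approach splits the precision matrix into sparse and low-rank parts (Chandrasekaran et al., 2012; Frot et al., 2019; Yu & Honorio, 2026). These methods come with algorithms and finite-sample guarantees, which we do not provide. They require sparsity and incoherence, however, and do not determine the limits of identifiability.

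The closest work is that of Leung et al. (2016), who consider one pervasive confounder, free noise variances, and a known graph. They show that the parametrization is generically finite-to-one if every component of the complement graph contains an odd cycle, and they give a separate necessary condition. Their model needs at least $m$ missing pairs. They also exhibit a graph for which the number of real solutions depends on the parameters, in contrast to our dichotomy. Half-trek criteria (Barber et al., 2022; Hochsprung et al., 2026) cover more general latent structures and give sufficient conditions for a known graph. For unknown graphs, Asiaee et al. (2026) compare model dimensions to show that sparsest mixed graphs are determined up to algebraic equivalence. We use the same kind of comparison as one step towards uniqueness.

Our main tools come from rigidity theory. At $A=0$, Eq. (1) defines the stresses of the complement of $G$, viewed as a framework on a sphere. Connelly (2005) proved that a stress of maximal rank implies generic global rigidity, and Gortler et al. (2010) proved the converse. Theorem 2(b) adapts their degree argument. Related tests exist for matrix completion (Singer & Cucuringu, 2010) and tensor decomposition (Chiantini & Ottaviani, 2012). Reflection across a cut, adding nodes by trilateration, and coning are classical rigidity techniques, and our core construction follows the rigid partitions of Krivelevich et al. (2023).

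Our problem differs from rigidity in that the graph is unknown and the stresses depend on the causal weights. This dependence is essential: the complement of an identifiable DAG may have just two edges, and so be far from rigid.

## 5. Conclusion

For linear Gaussian models with equal noise variances and a known number of pervasive confounders, we determined the exact edge budgets and the random graph threshold for generic identifiability. We characterized the identifiable graphs completely when the noise level is known, and also when it is unknown and $l=1$.

For an unknown noise level and $l\ge2$, Theorem 2 does not decide graphs with $\kappa(G)=l$ and $\delta(G)\le1$. Theorems 4 and 5 do not depend on this case. We also do not treat confounders that act on only some of the variables.

## References

Asiaee, A., Pal, S., O'Quinn, J., and Long, J. P. Identifying and Estimating Sparsest Representations of Linear Gaussian Causal Models with Hidden Confounding. arXiv:2611.39959, 2026.

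Barber, R. F., Drton, M., Sturma, N., and Weihs, L. Half-Trek Criterion for Identifiability of Latent Variable Models. *Annals of Statistics*, 50, 2022.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. Latent Variable Graphical Model Selection via Convex Optimization. *Annals of Statistics*, 40, 2012.

Chiantini, L. and Ottaviani, G. On Generic Identifiability of 3-Tensors of Small Rank. *SIAM Journal on Matrix Analysis and Applications*, 33, 2012.

Connelly, R. Generic Global Rigidity. *Discrete & Computational Geometry*, 33, 2005.

Frot, B., Nandy, P., and Maathuis, M. H. Robust Causal Structure Learning with Some Hidden Variables. *Journal of the Royal Statistical Society B*, 81, 2019.

Gortler, S. J., Healy, A. D., and Thurston, D. P. Characterizing Generic Global Rigidity. *American Journal of Mathematics*, 132, 2010.

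Hironaka, H. Resolution of Singularities of an Algebraic Variety over a Field of Characteristic Zero. *Annals of Mathematics*, 79, 1964.

Hochsprung, T., Sturma, N., Runge, J., Drton, M., and Gerhardus, A. Identifying Direct Causal Effects in Latent Factor Models by Accounting for Unidentified Parents. arXiv:2605.28105, 2026.

Kaltenpoth, D. and Vreeken, J. Nonlinear Causal Discovery with Latent Confounders. In *ICML*, 2023.

Krivelevich, M., Lew, A., and Michaeli, P. Rigid Partitions: From High Connectivity to Random Graphs. arXiv preprint, 2023.

Leung, D., Drton, M., and Hara, H. Identifiability of Directed Gaussian Graphical Models with One Latent Source. *Electronic Journal of Statistics*, 10, 2016.

Peters, J. and Bühlmann, P. Identifiability of Gaussian Structural Equation Models with Equal Error Variances. *Biometrika*, 101, 2014.

Singer, A. and Cucuringu, M. Uniqueness of Low-Rank Matrix Completion by Rigidity Theory. *SIAM Journal on Matrix Analysis and Applications*, 31, 2010.

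Yu, W. and Honorio, J. Provable Guarantees and Efficient Learning of Structural Equation Models with Latent Confounders. arXiv:2609.18535, 2026.

## A. Why We Study the Linear Case

Suppose we observe $\tau(X)$, where $\tau$ is unknown, elementwise, invertible and strictly nonlinear. Let $l=1$, $m\ge5$, and let $1\to2$ be the only edge, with weight $a\neq0$. Put $r=\sqrt{1+a^2}$ and $D=\mathrm{diag}(r,1/r,1,\dots,1)$. The upper left blocks of $C^\top C$ and $DC^\top CD$ are
$$\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+a^2&a\\a&1\end{pmatrix}.$$
Hence $X'=DX$ follows the model whose matrix $A'$ has the single edge $2\to1$ of weight $a$, with the same $t$ and with $B'=BCD(I-A')$. The map $\tau'(y)=\tau(D^{-1}y)$ is again strictly nonlinear, and $\tau'(X')=\tau(X)$.

For almost all $B$, both models satisfy Assumptions 1, 2 and 4 of Kaltenpoth & Vreeken (2023). Reading their Assumption 3 as the almost-sure condition they describe, the nonlinear case of their Theorem 1 therefore does not hold.

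## B. Proofs

We use three standard tools.

- **Semialgebraic geometry** (Bochnak et al., 1998). A semialgebraic set either has interior points or is null. Semialgebraic maps do not increase dimension, and their critical values have dimension less than that of the target. A semialgebraic family of nonempty sets has a semialgebraic selection, which is smooth on a dense open set. Removing a closed semialgebraic set of codimension at least two leaves an affine space connected.
- **Resolution of singularities** (Hironaka, 1964). For an irreducible real algebraic set $\mathcal A$ of dimension $a$, there are a nonsingular real variety $\tilde{\mathcal A}$ of pure dimension $a$ and a proper regular map $\pi:\tilde{\mathcal A}\to\mathcal A$ that is bijective outside subsets of dimension less than $a$.
- **Degree modulo two.** For a proper smooth map between manifolds without boundary of equal dimension, with connected target, the number of preimages has the same parity at all regular values.

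### B.1. Complete Cuts

*Proof of Proposition 1.* Let $U$ be a complete cut. No edge enters $U$, so $X_U$ is a function of $(Z,\epsilon_U)$. Write $\mathbb E[Z\mid X_U]=\Xi X_U$ and put $Z'=2\Xi X_U-Z$. The vector $Z-\Xi X_U$ is centered Gaussian and independent of $X_U$. Thus $(Z',X_U)$ has the same law as $(Z,X_U)$, and it is independent of the noise outside $U$. For $j\notin U$,
$$b_j^\top Z=2b_j^\top\Xi X_U-b_j^\top Z'.$$
The first term can be absorbed into the edges from $U$ to $j$. We obtain a model on $G$ with the same $t$, in which $b_j$ changes sign exactly for $j\notin U$. Generically this changes $B^\top B$. □

### B.2. The Criterion

For a subspace $\mathcal K\subseteq\mathbb R^m$, let $\mathcal P_r(\mathcal K)$ be the set of positive semidefinite matrices of rank $r$ with range in $\mathcal K$. It is a manifold of dimension $r\dim\mathcal K-\binom r2$. We write $\mathcal P_{\le r}(\mathcal K)$ for rank at most $r$.

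Replace $B$ by $Y=C^\top B^\top BC$. Almost every parameter then lies in $\mathcal N_G=\mathbb R^E\times\mathcal P_l(\mathbb R^m)\times(0,\infty)$, and its covariance is
$$\varphi(A,Y,t)=tC^\top C+Y .$$
Null sets in $\mathcal N_G$ pull back to null sets of $\theta$. At known noise level, we rescale to $t=1$ and drop the last factor.

Since $dC=C\,dA\,C$, a symmetric matrix $M$ is orthogonal to the image of $d\varphi$ at fixed $t$ exactly when
$$MY=0\qquad\text{and}\qquad (CMC^\top C)_{ji}=0\ \text{ for all } i\to j. \tag{2}$$
Equivalently, $P=CMC^\top$ is a stress. If $t$ varies, we need $\mathrm{tr}\,P=0$ in addition.

**Lemma 6** (Peters & Bühlmann, 2014). *The matrix $tC^\top C$ determines $t$ and the acyclic matrix $A$.*

*Proof.* Its determinant is $t^m$, and its $i$th diagonal entry equals $t$ exactly when $i$ is a source. Conditioning on a source gives a matrix of the same form on the remaining nodes. By induction, any two representations share a topological order. The claim follows from uniqueness of the Cholesky factorization. □

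**Lemma 7.** *Let $\mathcal V$ be a submanifold of the symmetric matrices such that, at every point, the normal vectors have a common kernel of dimension $l$. Let $\Sigma=S+\Gamma^\top\Gamma$, where $\Gamma\in\mathbb R^{l\times m}$ has rank $l$ and $S+\tilde\Gamma^\top\tilde\Gamma\in\mathcal V$ for all $\tilde\Gamma$ near $\Gamma$. Then $\Gamma^\top\Gamma$ is determined by $\mathcal V$ and $\Sigma$.*

*Proof.* Let $(S',\Gamma')$ be a second such decomposition. Every normal vector at $\Sigma$ annihilates the rows of $\Gamma$ and of $\Gamma'$, so $\Gamma'=g\Gamma$ with $g$ invertible. As $l<m$, there is a smooth local normal field $M(\cdot)$ with $M=M(\Sigma)\ne0$.

Take any $V'\in\mathbb R^{l\times m}$ and put $V=g^\top V'$. The curves
$$\Sigma_s=S+(\Gamma+sV)^\top(\Gamma+sV),\qquad \Sigma'_s=S'+(\Gamma'+sV')^\top(\Gamma'+sV')$$
have the same velocity at $s=0$. Hence $M(\cdot)$ has the same derivative $\dot M$ along both. Differentiating $(\Gamma+sV)M(\Sigma_s)=0$ and its analogue for $\Sigma'_s$ gives
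$$g^\top V'M+\Gamma\dot M=0,\qquad V'M+g\Gamma\dot M=0 .$$
Thus $(gg^\top-I)V'M=0$ for all $V'$, so $g$ is orthogonal. □

**Lemma 8.** *Let $t$ be either fixed or free. If the normal vectors at generic points of $\mathcal N_G$ have a common kernel of dimension $l$, then $G$ is identifiable in the corresponding sense.*

*Proof.* By the constant rank theorem, $\varphi$ maps a small neighborhood of a generic point onto a manifold to which Lemma 7 applies. By Lemmas 7 and 6, $\varphi$ is injective on this neighborhood, and hence an immersion there.

Suppose the parameters with a twin have positive measure. There are finitely many graphs and ranks. Semialgebraic selection therefore gives an open set $O$ of generic points, embedded by $\varphi$ onto a manifold $\mathcal V$, and a smooth choice of twins
$$\psi:O\to\mathbb R^{E'}\times\mathcal P_{l'}(\mathbb R^m)\times(0,\infty).$$
Here $E'$ is acyclic, $|E'|\le|E|$, $l'\le l$, and the last factor is absent if $t$ is fixed.

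Since $\varphi\circ\psi=\varphi$, the map $\psi$ is an immersion. Comparing dimensions gives $l'=l$ and $|E'|=|E|$, so $\psi$ is open. Both $\theta\in O$ and $\psi(\theta)$ therefore give decompositions as in Lemma 7. They have the same $Y$, and by Lemma 6 they coincide, a contradiction. □

**Lemma 9.** *Suppose that at generic $(A,B)$ every stress has rank less than $m-l$. Then almost every $\theta$ has a twin with $A'\in\mathbb R^E$ and $t'=t$.*

*Proof.* Fix $t=1$. If $\varphi$ is not generically an immersion, its generic fibers have positive dimension and we are done. Otherwise, since the parameters with such a twin form a semialgebraic set, it suffices to find one in each nonempty open $O\subseteq\mathcal N_G$. Shrink $O$ so that $\varphi$ embeds it onto a manifold $\mathcal V$ all of whose normal vectors have rank less than $m-l$.

*Step 1: an affine piece of $\mathcal V$.* The normal bundle $\{(\Sigma,M):M\perp T_\Sigma\mathcal V\}$ has dimension $\binom{m+1}2$. Choose a point $(\Sigma_0,M_0)$ at which the projection $(\Sigma,M)\mapsto M$ has maximal rank $r$. Locally, this projection is a submersion onto an $r$-manifold $\mathcal W$, with connected fibers of dimension $f=\binom{m+1}2-r$.

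On the bundle, $d\langle\Sigma,M\rangle=\langle\Sigma,dM\rangle$. Locally, therefore, $\langle\Sigma,M\rangle=h(M)$ for a smooth function $h$ on $\mathcal W$. Every $\Sigma$ in the local fiber over $M_0$ satisfies $\langle\Sigma,N\rangle=dh(N)$ for all $N\in T_{M_0}\mathcal W$. These equations define an affine space $\mathcal F$ of dimension $f$.

*Step 2: its parameters.* Let $\mathcal K=\ker M_0$, so that $\dim\mathcal K\ge l+1$. By (2), in a small semialgebraic product neighborhood of $\varphi|_O^{-1}(\Sigma_0)$, the parameters at which $M_0$ is normal form a product $L_1\times L_2$. Here $L_1\subseteq\mathbb R^E$ is semialgebraic and $L_2$ is open in $\mathcal P_l(\mathcal K)$. By Step 1, this product has dimension $f$ and maps into $\mathcal F$.

Choose an irreducible component $\mathcal A$ of the Zariski closure of $L_1$ with $\dim(\mathcal A\cap L_1)=\dim L_1$. The map $(A,\Gamma)\mapsto C^\top C+\Gamma^\top\Gamma$ is polynomial, so Zariski density gives $\varphi(\mathcal A\times\mathcal P_{\le l}(\mathcal K))\subseteq\mathcal F$. Resolving the singularities of $\mathcal A$, we obtain
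$$\Phi:\tilde{\mathcal A}\times\mathcal P_{\le l}(\mathcal K)\to\mathcal F,\qquad\Phi(x,Y)=\varphi(\pi(x),Y).$$
This map is proper. Indeed, $\mathrm{tr}\,\varphi=\|C\|_F^2+\mathrm{tr}\,Y$ bounds $C$ and $Y$, and $A=I-C^{-1}$ is polynomial in $C$ because $\det C=1$.

*Step 3: parity.* The set $\Delta=\Phi(\tilde{\mathcal A}\times\mathcal P_{\le l-1}(\mathcal K))$ is closed and has codimension at least $\dim\mathcal K-l+1\ge2$ in $\mathcal F$. Over the connected set $\mathcal F\setminus\Delta$, the map $\Phi$ is thus a proper smooth map between $f$-manifolds.

Its image lies in the positive semidefinite cone, which is closed and contains no line. As $f\ge1$, the image misses a nonempty open subset of $\mathcal F$. The degree modulo two is therefore zero.

Consequently, almost every point of $\mathcal F$ has an even number of $\varphi$-preimages in $\mathcal A\times\mathcal P_l(\mathcal K)$. The set $\varphi((\mathcal A\cap L_1)\times L_2)$ has dimension $f$, so it contains such a point. One preimage of this point lies in $O$, and another is its twin. □

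*Proof of Theorem 2.* Part (a) is Lemma 8 with $t$ fixed. If $\kappa(G)>l$, then generically every stress has rank less than $m-l$, and Lemma 9 gives (b).

For (c), take generic $(A,B)$. By (a) and Lemma 9, there is a stress of rank $m-l$, so such stresses are dense among all stresses. Since $\delta\ge2$, some nonzero diagonal has entries summing to zero. We can therefore choose a stress $P$ of rank $m-l$ whose diagonal has entries of both signs.

The positive vectors $w$ orthogonal to $\mathrm{diag}\,P$ form a nonempty open subset of a hyperplane. Again since $\delta\ge2$, one of them is not orthogonal to the diagonals of all stresses. For this $w$, put $\Lambda=\mathrm{diag}(\sqrt{w_1},\dots,\sqrt{w_m})$.

By (1), $P'\mapsto\Lambda P'\Lambda$ is a bijection from the stresses of $(A,B)$ to those of $(\Lambda^{-1}A\Lambda,B\Lambda^{-1})$. At the new point the stress space has minimal dimension, and the trace does not vanish on it identically. The space of trace-zero stresses therefore varies continuously nearby. It contains $\Lambda P\Lambda$, which has rank $m-l$. Hence the trace-zero stresses have a common kernel of dimension $l$ on an open set, and so generically. Lemma 8 with $t$ free completes the proof. □

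### B.3. Constructing Stresses

Let $\mathcal Q$ be the space of symmetric $P$ with $(PC)_{ji}=0$ for all $i\to j$. For $i<j$, define
$$[ij]=e_ie_j^\top+e_je_i^\top,\qquad Q^{ij}=\sum_{k<j}R_{ik}\,[kj].$$
Since $C$ is upper triangular and $RC=I$, the strictly lower triangular part of $Q^{ij}C$ is $e_je_i^\top$. So $\mathcal Q$ has a basis consisting of the matrices $e_ie_i^\top$ and the $Q^{ij}$ for missing pairs $i<j$. If row $i$ of $A$ is zero, then $Q^{ij}=[ij]$.

A *load* on $K\subseteq[m]$ is a matrix $W\in\mathbb R^{m\times l}$ whose rows outside $K$ vanish and for which $BW$ is symmetric. If the $b_i$ with $i\in K$ span $\mathbb R^l$, the loads on $K$ form a space of dimension $l|K|-\binom l2$. Every $PB^\top$ is a load on $[m]$. For $B$ of rank $l$, the stress space thus has dimension at least
$$\binom{m+1}2-|E|-lm+\binom l2=\binom{m-l+1}2-|E|. \tag{3}$$

**Lemma 10.** *Suppose that at some $(A,B)$ with $B$ of rank $l$, the stress space has dimension (3), $\kappa=l$ and $\delta\ge2$. Then $G$ is identifiable.*

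*Proof.* The system (1) has maximal rank at this point, so its solution space varies continuously nearby. The inequalities $\kappa\le l$ and $\delta\ge2$ persist on a neighborhood and hence hold generically. Apply Theorem 2(c). □

For fixed $(A,B)$, call $K\subseteq[m]$ *braced* if

- **(B1)** every load on $K$ equals $PB^\top$ for some $P\in\mathcal Q$ supported on $K\times K$;
- **(B2)** every vector annihilated by all stresses supported on $K\times K$ agrees on $K$ with a vector in the row space of $B$.

If $[m]$ is braced and $B$ has rank $l$, then the stress space has dimension (3) and $\kappa=l$.

**Lemma 11.** *Let any $l$ columns of $B$ be independent, let $K$ be braced, and let $v\notin K$. Suppose that $[vj]\in\mathcal Q$ for $l$ nodes $j\in K$. Then $K\cup\{v\}$ is braced and supports a stress with $P_{vv}=1$.*

*Proof.* Given a load $W$ on $K\cup\{v\}$, choose a combination $P$ of these $[vj]$ such that row $v$ of $W-PB^\top$ vanishes. The remainder is a load on $K$, which proves (B1).

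Applying this to $W=e_ve_v^\top B^\top$ gives the required stress. For (B2), subtract a row-space vector so that the given vector vanishes on $K$. Row $v$ of the stress then shows that it vanishes at $v$. □

Two successive applications of Lemma 11 give stresses with independent diagonals, and hence $\delta\ge2$.

### B.4. One Confounder and Edge Budgets

*Proof of Theorem 3.* Necessity follows from Proposition 1 and from the upper bound in Theorem 4(b), whose proof below is independent of this one.

For sufficiency, take generic $(A,B)$. For each missing pair $i<j$, add to $Q^{ij}$ the unique diagonal matrix that makes it a stress $P^{ij}$. Let $x$ lie in the common kernel of the stresses, and put $r_k=x_k/b_k$. For $k<j$,
$$0=(P^{ij}x)_k=R_{ik}\,b_j\,(r_j-r_k).$$
Now $R_{ik}\ne0$ exactly when $i\in\{k\}\cup\mathrm{Pa}(k)$. Therefore
$$k<j\ \text{ and }\ r_k\ne r_j\quad\Longrightarrow\quad\{k\}\cup\mathrm{Pa}(k)\subseteq\mathrm{Pa}(j). \tag{4}$$

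Suppose that $r_1=\dots=r_k\ne r_{k+1}$, and let $j>k$. If $r_j\ne r_1$, then (4) gives $[k]\subseteq\mathrm{Pa}(j)$. This covers $j=k+1$. If $r_j=r_1$, then $r_j\ne r_{k+1}$, and (4) gives $[k]\subseteq\mathrm{Pa}(k+1)\subseteq\mathrm{Pa}(j)$. Thus $[k]$ is a complete cut. Without a complete cut, $r$ is therefore constant and $\kappa(G)=1$.

The diagonal of $P^{ij}$ vanishes outside $\{i,\dots,j\}$. Its entries at $i$ and $j$ are $-b_j/b_i$ and $-\sum_{k<j}R_{ik}b_k/b_j$, both generically nonzero. Two distinct missing pairs therefore give $\delta(G)\ge2$. Theorem 2 yields both claims. □

*Proof of Theorem 4.* **(a)** Consider a graph with $n\ge l+2$ nodes and at most $n-l-1$ edges. A node of maximal degree has at least $l$ non-neighbors, and deleting it leaves at most $n-l-2$ edges. Repeating this ends with $l+1$ nodes and no edges.

So $G$ can be built from $l$ pairwise non-adjacent nodes by adding $m-l\ge2$ nodes, each with at least $l$ non-neighbors among those already present. Take $A=0$ and generic $B$. The first $l$ nodes are braced, because their columns of $B$ are independent and every symmetric matrix supported on them lies in $\mathcal Q$. Lemmas 11 and 10 show that $G$ is identifiable.

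Now let the edges be $i\to m$ for $i\le m-l$. Then $Q^{ij}=[ij]$ for all $i<j$. Row $m$ of a stress is thus supported on $m$ and its $l-1$ non-neighbors. The corresponding columns of a generic $B$ are independent, so this row is zero. Hence $e_m$ lies in the common kernel. It is not in the row space of $B$, since $b_1,\dots,b_{m-1}$ span $\mathbb R^l$. So $\kappa(G)>l$, and Theorem 2(b) applies.

**(b)** Let $n=m-l+1\ge3$, and let $u_1,\dots,u_l$ be the standard basis of $\mathbb R^l$. For a DAG $H$ on $[n]$, let $H^+$ be $H$ together with $l-1$ isolated nodes. Give these nodes the loadings $u_2,\dots,u_l$, and set $b_i=\beta_iu_1$ with $\beta_i\ne0$ for $i\le n$.

By (1), a stress vanishes on the rows and columns of the added nodes. The stresses of $H^+$ are thus exactly those of $H$ with one confounder and loadings $\beta$. Their dimension is the number of missing pairs of $H$, which equals (3).

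Let $H$ miss exactly the pairs $\{1,n\}$ and $\{2,n\}$. It has no complete cut. For generic $A$ and $\beta$, the proof of Theorem 3 gives $\kappa=1+(l-1)$ and $\delta\ge2$ for $H^+$. By Lemma 10, $H^+$ is identifiable, and it has $\binom n2-2$ edges.

For the upper bound, let $H$ miss a single pair $\{i,j\}$, and take $A=0$, $\beta=(1,\dots,1)$ and $t=1$. The stresses are the multiples of $(e_i-e_j)(e_i-e_j)^\top$, so no nonzero stress has trace zero. Thus $\varphi$ is a submersion at this point, and $H^+$ generates every covariance near $I+B^\top B$.

Let $G$ have at least $\binom n2-1$ edges. There are at least two choices of $H$, and $G$ is a subgraph of $H^+$ for at most one of them. Every parameter of $G$ near $(0,B,1)$ with all edge weights nonzero has a twin on another such $H^+$. These parameters have positive measure, so $G$ is not identifiable. □

### B.5. Random Graphs

*Proof of Theorem 5.* Put $q=1-p$, and let $\mathcal C_k$ be the event that $[k]$ is a complete cut. If $mq$ is bounded along a subsequence, then $\Pr(\mathcal C_1)=(1-q)^{m-1}$ stays away from zero along it. Proposition 1 gives necessity.

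Next let $l=1$ and $mq\to c$. If $c=0$, then $\Pr(\mathcal C_1)\to1$. If $c>0$, there are at least two missing pairs with high probability, and
$$\Pr(\text{neither }\mathcal C_1\text{ nor }\mathcal C_{m-1})=1-2(1-q)^{m-1}+(1-q)^{2m-3}\to(1-e^{-c})^2 .$$
On $\mathcal C_k\setminus\mathcal C_1$, node 1 has a non-neighbor in $[k]$. Therefore
$$\sum_{2\le k\le m/2}\Pr(\mathcal C_k\setminus\mathcal C_1)\le q\sum_{k\ge1}ke^{-kqm/2}\le\frac4{qm^2}\to0 .$$
The cuts with $k>m/2$ are symmetric, so Theorem 3 gives the limit.

It remains to prove identifiability for fixed $l$ when $mq\to\infty$. Put $h=\lfloor m/10\rfloor$ and $\eta=1/(12l)$. Call the first $4h$ nodes *left*, the last $4h$ nodes *right*, and the rest *middle*. The first $h$ and last $h$ nodes are *outer*. The *depth* of node $k$ is $\min(k,m+1-k)$. We take $m$ large, and let $\bar G$ be the graph of missing pairs.

*Step 1: a core.* Split the middle into $l$ classes $V_1,\dots,V_l$ of equal size $n$, leaving out fewer than $l$ nodes. Let $d=\lfloor\gamma m\rfloor$, with a constant $\gamma>0$ so small that $l^2d+l\le\eta h$ and $(l^2+4)d\le n$. With probability at least $1-4^m(1-q)^{d^2}\to1$, any two disjoint sets of $d$ middle nodes are joined in $\bar G$. Assume this holds.

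Repeat the following while possible. Find $a,a'\in[l]$, possibly equal, and a nonempty $S\subseteq V_a$ with $|S|\le d$ that has at most $|S|$ $\bar G$-neighbors in $V_{a'}\setminus S$. Delete $S$ from $V_a$ and charge it to $(a,a')$.

No pair $(a,a')$ is ever charged $d$ or more nodes. The first time this happened, the charged set would have between $d$ and $2d$ nodes and at most $2d$ $\bar G$-neighbors in the current $V_{a'}$. At most $(l^2+1)d$ nodes would have been deleted in total. At least $d$ nodes of $V_{a'}$ would then not be joined to the charged set in $\bar G$, a contradiction.

Let $K_0$ be the union of the final classes. It omits at most $\eta h$ middle nodes. Every component of $\bar G[V_a]$ has more than $d$ nodes, so $\bar G[V_a]$ is connected. The bipartite graph $\bar G[V_a,V_{a'}]$ is connected for $a\neq a'$ as well. Indeed, if the smaller side of a component had size $s\le d$, then $\max(s,1)$ nodes of its other side could be deleted. So both sides exceed $d$, and any two components would be joined.

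*Step 2: the core is braced.* Let $A$ be any matrix in $\mathbb R^E$ whose middle rows are zero, and first take $b_i=u_a$ for $i\in V_a$. Suppose that the rows $x_i\in\mathbb R^l$, $i\in K_0$, form a matrix orthogonal to $PB^\top$ for every $P\in\mathcal Q$ supported on $K_0\times K_0$. Then $x_i^\top u_a=0$ on $V_a$. Moreover, $x_i^\top u_{a'}=-x_j^\top u_a$ for each missing pair with $i\in V_a$ and $j\in V_{a'}$.

By connectivity, such $x$ form a space of dimension at most $\binom l2$. This proves (B1) by a dimension count. Missing pairs within a class give stresses $(e_i-e_j)(e_i-e_j)^\top$, so connectivity also proves (B2). As in Lemma 10, both rank conditions persist for generic $B$.

*Step 3: helpers.* A left or right node is *good* if it has at least $l$ non-neighbors in $K_0$. All other nodes outside $K_0$ are *bad*. Given $K_0$, the left and right nodes are bad independently, each with probability $\varepsilon\to0$. The probability that, for some $s$, more than $\eta s/4$ of them with depth at most $s$ are bad is at most
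$$\sum_{s\ge1}4^s\varepsilon^{\eta s/4}\to0. \tag{5}$$

Now process the good outer nodes one at a time. Match each, if possible, to an unused good non-outer non-neighbor on the opposite side. There are always at least $h$ candidates, whose adjacency to this node has not yet been examined. The conditional probability of failure is thus at most $(1-q)^h\to0$, and the bound (5) applies to these failures too.

The bad middle nodes have depth above $4h$ and number at most $\eta h$. So with high probability, for every $s$, at most $\eta s$ nodes of depth at most $s$ are bad or are unmatched outer nodes.

Let $k$ be bad with depth $s$, so that $s\ge1/\eta$. On its side of the midpoint there are $\min(s-1,h)\ge s/6$ outer nodes of smaller depth. Hence at least $s/6-\eta s\ge l\eta s$ matched pairs $(i,j)$ satisfy $i<k<j$. Treating bad nodes in order of depth, we can greedily assign $l$ such pairs to each, using no pair twice.

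If $(i,j)$ is assigned to $k$, call the left node $i$ a *helper* of $k$ and write $j=j(i)$. The helper is *active* if $i\to k$ is an edge.

*Step 4: all nodes are braced.* Set $A_{ik}=-1$ whenever $i$ is an active helper of $k$, and set all other weights to zero. Take $B$ generic. By Step 2 and Lemma 11, the set $K$ consisting of $K_0$ and all good nodes other than active helpers is braced, and $\delta\ge2$.

We now add the bad nodes to $K$ one at a time, each together with its active helpers. For each helper $i$ of a bad node $k$, we define a matrix $P^i\in\mathcal Q$, and write $f_i$ for row $k$ of $P^iB^\top$.

- If $i$ is inactive, then $i\in K$ and $\{i,k\}$ is a missing pair. Take $P^i=[ik]$, so that $f_i=b_i$.
- If $i$ is active, let $J_i\subseteq K$ consist of $j(i)$ and $l-1$ non-neighbors of $i$ in $K_0$. For $v\in J_i$ we have $Q^{iv}=[iv]+\mathbf 1_{v>k}[kv]$. Solve $b_i+\sum_{v\in J_i}\alpha_vb_v=0$ and take $P^i=e_ie_i^\top+\sum_{v\in J_i}\alpha_vQ^{iv}$. Then row $i$ of $P^iB^\top$ vanishes, and $f_i=\sum_{v\in J_i,\,v>k}\alpha_vb_v$.

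The $l$ vectors $f_i$ are rational functions of $B$. Specializing $b_i=-b_{j(i)}$ gives $f_i=\pm b_{j(i)}$, so they are generically independent. They do not involve $b_k$. Hence $b_k+\sum_i\lambda_if_i=0$ with every $\lambda_i\ne0$.

For $P=e_ke_k^\top+\sum_i\lambda_iP^i$, the matrix $PB^\top$ is a load on $K$. By (B1), we can correct $P$ on $K\times K$ to obtain a stress. In this stress, the row of each new node has a nonzero diagonal entry, and its other nonzero entries lie in $K$. This proves (B2) for the enlarged set.

For (B1), take a load on the enlarged set. Cancel its rows at the active helpers using the $Q^{iv}$, and then cancel its row $k$ using the $P^i$. What remains is a load on $K$.

Thus $[m]$ is braced with high probability, and Lemma 10 shows that $G$ is identifiable. □
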